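# Slowest Stage First: Ordering Exponential Stages for Age of Information under Feedback, with and without Preemption

Claude

*Autonomous unpublished manuscript*

**Abstract.** An update in an edge computing system often passes through several stages, which the source can watch in order to time its next update. We ask how the stages should be ordered. For exponential first-come-first-served stages without feedback, Weber's theorem says that the order is irrelevant. We consider $n$ independent exponential stages with instantaneous feedback, behind a channel with arbitrary i.i.d. transmission times, in two setups: 1) non-preemption with unlimited queues, and 2) preemption at every stage. In both, we prove that the slowest-first order can reproduce the joint law of the generation and delivery times of any causal policy on any other order. It is therefore optimal for the average Age of Information (AoI), the average peak AoI (PAoI), and every other objective or constraint determined by that law. For distinct rates, we determine exactly when one order is no worse than another for all bounded costs that are nondecreasing in the delivery times. The answer is the middle order on permutations without preemption, and the weak order with preemption. Finally, consider a non-preemptive line whose channel is itself one of the stages. We prove that placing a unique slowest stage last is strictly worse than placing it first, for both AoI and PAoI. For PAoI the loss can exceed 25%.

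## I. Introduction

The AoI of a monitor is the time since its freshest update was generated [1]. In mobile edge computing, an update must be transmitted and processed before it is useful. A source that sees the progress of earlier updates can overlap these operations, at the risk of making the new update wait or preempt an old one.

Zhu and Gong [2] studied this tradeoff for one channel followed by one server. They fixed the sum of the mean transmission and computation times and varied their ratio. For exponential times with means $1-c$ and $c$, their non-preemptive solution gives the minimum average PAoI

$$\min\{2,\;2-c+2c^2\}. \tag{1}$$

This equals $15/8$ at $c=1/4$ and $2$ at $c=3/4$. Thus the same two stages perform differently in the two orders.

Without feedback this cannot happen, because the output of a line of exponential queues has the same law in every order [3]. The asymmetry in (1) must come from what the source learns while a packet is inside the line. It raises a design question for pipelines of any length: which stage should come first, or, if the tasks are fixed, where should a limited budget of speed be spent?

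Solving the control problem separately for each order looks impractical, since the state space is $n$-dimensional and the solution changes with the metric. We compare the orders without solving any of these problems. A source on a better order can simulate a worse one in real time, with identical deliveries.

### A. Related Work

Optimal generation for one server was studied in [4], and recently together with preemption in [5]. The two-stage PAoI problem is treated in [2]. For multihop networks, [6] optimizes the service discipline under given arrivals, and [7] computes the age of a preemptive exponential line. Energy and age in multi-step processing are studied in [8]. These works do not compare the orders of a line under an optimized feedback policy.

Weber's theorem [3] has proofs by filtering [9] and by coupling [10], and a two-station version with blocking [11]. The best order has been studied for non-exponential service [12] and for finite buffers [13], with arrivals that do not react to the state. Optimal control of a tandem in a fixed order goes back at least to [14]. We know of no earlier result that orders the stages under arbitrary causal control of the arrivals.

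Our tools have the following origins.

- The non-preemptive matrix in Lemma 1 is the swap operator of Petrov and Saenz for the totally asymmetric exclusion process [15]–[17]. Its one-packet case underlies Cumani's canonical form [18].
- The coupling in Algorithm 1 is that of Diaconis and Fill [19]. It is applied to swap operators in [17], which is the closest earlier work. Our additional step is to let the source run this coupling while it controls the arrivals.
- Comparing systems over all costs follows Blackwell [20].
- The exterior products in Appendix E are modeled on determinantal transition formulas such as those in [21].
- The middle order was introduced by Bouvel, Ferrari and Tenner [22].

### B. Main Results

Throughout, the stages are independent and exponential, all use the same discipline, and feedback is instantaneous.

- In both setups, the slowest-first order emulates every other order (Theorem 1). Under any budget that is symmetric in the stages, it suffices to consider rates that do not decrease along the line (Corollary 1).
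- Without preemption and with distinct rates, $\sigma$ is no worse than $\tau$ for every cost if and only if each stage has at least as many slower stages upstream of it in $\sigma$ as in $\tau$ (Theorem 2).
- Without preemption and without a separate channel, moving a unique slowest stage from last to first strictly reduces both the minimum AoI and the minimum PAoI (Theorem 3). The PAoI ratio can exceed $1.25$ (Proposition 2).
- With preemption and distinct rates, the condition is more demanding. Every slow-before-fast pair of $\tau$ must keep its order in $\sigma$ (Theorem 4).

Section II sets up the problem, and Section III proves the optimality of the slowest-first order. Sections IV and V treat the two disciplines. Section VI gives examples and Section VII concludes. The longer proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. System Model

Packet $k$ is generated at time $S_k$ and reaches stage 1 at time $R_k=S_k+T_k$. The transmission times $T_k\in[0,\infty)$ are i.i.d. with an arbitrary law. The channel carries one packet at a time, so $S_{k+1}\ge R_k$. We allow $T\equiv0$, in which case an exponential link can be counted as a stage.

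A *line* is a vector $\sigma=(\sigma_1,\dots,\sigma_n)$ of positive service rates. Stage $i$ completes a service, if it is busy, when its Poisson clock of rate $\sigma_i$ rings. The clocks and transmission times are independent, and the line starts empty. There are two setups.

1. *Non-preemption (wop).* Each stage serves in order of arrival and has an unlimited queue.
2. *Preemption (wp).* An arriving packet replaces the one in service. For bookkeeping, the replaced packet travels on with its replacement.

The *level* of a packet is the number of stages it has completed. The *state* $x=(x_1\ge\dots\ge x_N)$ lists the levels of the packets that have arrived, oldest first. An arrival appends a $0$. A ring of clock $i$ raises from level $i-1$ to level $i$ the oldest such packet in case wop, and all such packets in case wp. In both cases, the motion of a packet is unaffected by later packets.

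Let $E_0$ be the transition matrix of an arrival and $E_i$ that of a ring of clock $i$. The rings of all clocks form a Poisson process of rate $\Lambda=\sum_i\sigma_i$. At each ring the state moves according to

$$M_\sigma=\sum_{i=1}^n(\sigma_i/\Lambda)E_i .$$

A *policy* chooses the generation times causally from the history of the channel, the history of the state, and a private random seed. It generates finitely many packets in finite time, and it may stop. Rings at idle stages have no effect, so a source that needs them can simulate them privately.

Let $D_k$ be the time at which packet $k$ reaches level $n$. The *trace* is the sequence $(S_k,R_k,D_k)_{k\ge1}$. It determines which packets are preempted. It also determines the age

$$\Delta(t)=t-\max\big(\{0\}\cup\{S_k:D_k\le t\}\big).$$

### B. Problem Formulation

Let $\sigma$ and $\tau$ be two orders of the same stages.

**Definition 1.** The line $\sigma$ *emulates* $\tau$ if, for every policy on $\tau$, some policy on $\sigma$ has a trace with the same law.

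**Definition 2.** A *cost* is a bounded measurable function $\Gamma$ of the trace that is nondecreasing in each $D_k$. The line $\sigma$ is *no worse than* $\tau$ if $\inf_\pi\mathbb E_{\sigma,\pi}\Gamma\le\inf_\pi\mathbb E_{\tau,\pi}\Gamma$ for every cost.

Emulation preserves every objective and constraint determined by the law of the trace. This includes nonlinear age penalties, violation probabilities, and limits on the sampling or loss rate. In case wop we use in particular

$$\mathcal P_\pi=\limsup_{K\to\infty}\frac1K\,\mathbb E\sum_{k=1}^K(D_{k+1}-S_k),\qquad 
\bar\Delta_\pi=\limsup_{K\to\infty}\frac{\mathbb E\int_0^{D_K}\Delta(t)\,dt}{\mathbb E D_K}. \tag{2}$$

Their infima over policies with $\mathbb ED_K<\infty$ for all $K$ are denoted by $\mathcal P^*(\sigma)$ and $\bar\Delta^*(\sigma)$.

## III. The Optimality of the Slowest-First Order

### A. Exchanging Two Adjacent Stages

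A *link* from $\tau$ to $\sigma$ is a real matrix $L$ indexed by states, with three properties:

- its rows sum to one;
- $L(x,y)\ne0$ only if $x$ and $y$ have the same number of packets and the same number at level $n$;
- it satisfies

$$E_0L=LE_0,\qquad M_\tau L=LM_\sigma. \tag{3}$$

A product of links is a link. Entries may be negative.

Suppose that $(\tau_p,\tau_{p+1})=(b,a)$, that $(\sigma_p,\sigma_{p+1})=(a,b)$, and that the lines agree elsewhere. Put $q=a/b$. The *swap matrix* acts only on the packets at level $p$. Let there be $r$ of them.

In case wop, it keeps the oldest $j$ and lowers the others to level $p-1$, with weight

$$w_r(j)=(1-q)q^j\quad(0\le j<r),\qquad w_r(r)=q^r. \tag{4}$$

In case wp, it keeps all of them with weight $q$ and lowers all of them with weight $1-q$.

**Lemma 1.** The swap matrix is a link. It is nonnegative if $a\le b$.

*Proof.* See Appendix A. ∎

### B. Emulation

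A nonnegative link lets a source on $\sigma$ maintain a virtual state of $\tau$.

**Algorithm 1: Running a policy $\pi$ for $\tau$ on the line $\sigma$**

1. Start with an empty virtual state. Generate packets by applying $\pi$ to the channel history and the virtual history.
2. When a packet arrives, append a $0$ to the virtual state.
3. At each ring, observe the new real state $y'$. Replace the virtual state $x$ by $x'$ with probability $M_\tau(x,x')L(x',y')/(M_\tau L)(x,y')$.

**Lemma 2.** If $L\ge0$ is a link, the trace of Algorithm 1 has the same law as that of $\pi$ on $\tau$. Given the virtual history, with current state $x$, the real state has law $L(x,\cdot)$.

*Proof.* See Appendix B. ∎

**Theorem 1.** In either setup, for any $n$, any rates and any transmission time law, the order with $\sigma_1\le\dots\le\sigma_n$ emulates every order of the same stages.

*Proof.* Any order can be sorted by adjacent exchanges that move a slower stage upstream. The product of the corresponding swap matrices is a nonnegative link. Apply Lemma 2. ∎

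**Corollary 1.** Suppose the rates can be chosen from a set that is closed under permutations. For any objective and constraints determined by the law of the trace, restricting to nondecreasing rates does not change the optimal value.

The next corollary shows that the advantage comes entirely from seeing inside the line.

**Corollary 2.** If a policy observes only the channel and the deliveries, the law of its trace is the same for all orders.

*Proof.* Virtual and real deliveries coincide. For such a policy, Algorithm 1 on the sorted line is therefore the policy itself. ∎

**Remark 1.** In case wop with $T\equiv0$, an emulated packet may have to wait for stage 1. The source can instead hold a token and generate the packet when its service begins. This leaves every $D_k$ unchanged and can only reduce the age. For $n=2$, it also preserves the rule of [2] that a packet is generated only when the first stage is idle and the second queue is empty. Indeed, the real and virtual lines hold the same number of packets, counting tokens.

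### C. A Criterion for Any Two Orders

Call a state *open* if it has no packet at level $n$. For an open state $x$ with $N$ packets, let $F_\sigma(x)$ be the law on $(0,\infty)^N$ of their remaining times to reach level $n$.

**Lemma 3.** Every link satisfies $F_\tau(x)=\sum_yL(x,y)F_\sigma(y)$. For each $N$, the measures $F_\sigma(y)$ are linearly independent.

*Proof.* See Appendix C. ∎

Let $L_{\tau\sigma}$ be the product of the swap matrices along any sequence of adjacent exchanges from $\tau$ to $\sigma$. Swap matrices ignore delivered packets, so $L_{\tau\sigma}$ is determined by its entries between open states. By Lemma 3, it does not depend on the sequence.

**Proposition 1.** In either setup, the following are equivalent:

- (a) $L_{\tau\sigma}\ge0$;
- (b) $\sigma$ emulates $\tau$;
- (c) $\sigma$ is no worse than $\tau$.

*Proof.* See Appendix D. ∎

## IV. The Non-Preemption Case

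### A. Comparison of All Orders

When the rates are distinct, we identify a stage with its rate. Let $s_\sigma(v)$ be the number of stages that are slower than $v$ and precede $v$ in $\sigma$.

**Theorem 2.** In case wop with distinct rates, $\sigma$ is no worse than $\tau$, or equivalently emulates $\tau$, if and only if

$$s_\sigma(v)\ge s_\tau(v)\quad\text{for every stage }v. \tag{5}$$

*Proof.* See Appendix E for sufficiency and Appendix F for necessity. ∎

Condition (5) is the middle order of [22]. It depends only on the ranking of the rates and not on the channel. It also includes comparisons that favorable adjacent exchanges cannot produce. For example, $(1,3,2)$ emulates $(2,3,1)$, although the stages $2$ and $3$ have been put in the unfavorable order.

### B. Strict Gains in Average and Peak Age

The results above allow two orders to tie for a particular metric. For the two standard metrics, there is no tie between the two extreme positions of the bottleneck.

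**Theorem 3.** Consider case wop with $T\equiv0$ and $n\ge2$. Suppose the last stage of $\tau$ is strictly slower than all the others, and let $\sigma=(\tau_n,\tau_1,\dots,\tau_{n-1})$. Then

$$\mathcal P^*(\sigma)<\mathcal P^*(\tau)\qquad\text{and}\qquad\bar\Delta^*(\sigma)<\bar\Delta^*(\tau).$$

*Proof.* See Appendix G. ∎

**Proposition 2.** In Theorem 3, let the slowest stage have mean service time $1$. Let the other stages have means $m_1,\dots,m_{n-1}$, with $d=\sum_im_i\le\ln2$. Then

$$\mathcal P^*(\tau)=2+2d,\qquad \mathcal P^*(\sigma)\le2+\sum_i\frac{m_i}{1-m_i}.$$

*Proof.* See Appendix H. ∎

In this regime, feedback from inside the line is useless when the bottleneck is last. It is optimal to wait for each delivery before generating the next packet.

## V. The Service Preemption Case

**Theorem 4.** In case wp with distinct rates, $\sigma$ is no worse than $\tau$, or equivalently emulates $\tau$, if and only if

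$$u<v\text{ and }u\text{ precedes }v\text{ in }\tau\quad\Longrightarrow\quad u\text{ precedes }v\text{ in }\sigma. \tag{6}$$

*Proof.* See Appendix I. ∎

Condition (6) is the weak order on permutations. Under preemption, every comparison that holds for all costs comes from favorable adjacent exchanges. The two disciplines share a best order, but for $n\ge3$ they compare the other orders differently.

## VI. Numerical Examples

All values below come from closed-form expressions.

### A. Three Stages

For the rates $1,2,3$, the counts in (5) are as follows.

| $\sigma$ | 123 | 132 | 213 | 231 | 312 | 321 |
|---|---|---|---|---|---|---|
| $(s_\sigma(2),s_\sigma(3))$ | (1,2) | (1,1) | (0,2) | (0,1) | (1,0) | (0,0) |

Without preemption, one order emulates another exactly when its pair is coordinatewise at least as large. With preemption the relation is the same, except that 132 does not emulate 231.

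### B. Position of the Bottleneck

Take $m_i=(\ln2)/(n-1)$ in Proposition 2. With the bottleneck last, the minimum PAoI is $2+2\ln2\approx3.386$ for every $n$.

| $n$ | 3 | 5 | 11 | $\to\infty$ |
|---|---|---|---|---|
| PAoI with bottleneck first, at most | 3.061 | 2.839 | 2.745 | 2.694 |
| Ratio, at least | 1.106 | 1.193 | 1.233 | 1.257 |

### C. A Non-Exponential Stage

The exponential assumption cannot simply be dropped. In the non-preemptive model of [2], take one exponential stage of mean $1$ and one stage of constant duration $1.05$. Fixed thresholds are optimal there by [2, Theorem 2].

With the constant stage first, the minimum PAoI is $4.1-(1-2e^{-1.05})\approx3.800$. With the exponential stage first, it is $4.1-(1-\ln2)\approx3.793$. Here the stage with the larger mean belongs second.

## VII. Conclusions

Under instantaneous feedback, exponential stages should be arranged from slowest to fastest, with or without preemption and whatever the age metric. For distinct rates, the comparison of two orders over all costs is the middle order without preemption and the weak order with it. These results do not compute the optimal generation policy, and we have shown strict gains in (2) only for moving the bottleneck from last to first. It remains open which non-exponential families admit an order that is best for all costs.

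## Appendix

### A. Proof of Lemma 1

For $i\notin\{p,p+1\}$, including $i=0$, the action of $E_i$ does not change the set of packets at level $p$. Nor does it depend on the packets at levels $p-1$ and $p$. Hence $E_i$ commutes with $L$. It remains to prove

$$(bE_p+aE_{p+1})L=L(aE_p+bE_{p+1}). \tag{7}$$

We write rows as formal combinations of states.

*Case wop.* Let $x$ have $r$ packets at level $p$, and $m$ packets at levels $p-1$ and $p$ together. Let $[j]$ be the state with the oldest $j$ of these at level $p$ and the rest at level $p-1$. Let $[j]'$ have the oldest at level $p+1$, the next $j$ at level $p$, and the rest at level $p-1$. Put $\kappa_r=\sum_jw_r(j)[j]$ and $\kappa'_r=\sum_jw_r(j)[j]'$.

The weights satisfy

$$w_{r+1}(0)=1-q,\qquad w_{r+1}(j+1)=qw_r(j),\qquad w_{r+1}(r)+w_{r+1}(r+1)=w_r(r).$$

For $r\ge1$, row $x$ of the right side of (7) is therefore

$$a\sum_jw_r(j)[\min(j+1,m)]+(b-a)[0]+b\sum_{j\ge1}w_r(j)[j-1]'=b\,\kappa_{\min(r+1,m)}+a\,\kappa'_{r-1}.$$

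This is row $x$ of the left side. For $r=0$, both sides equal $a[\min(1,m)]+b[0]$.

*Case wp.* Consider the two groups of packets at levels $p-1$ and $p$, either of which may be empty. Let $\langle i,j\rangle$ place them at levels $p-1+i$ and $p-1+j$, so that $x=\langle0,1\rangle$. The left side of (7) gives

$$b\big(q\langle1,1\rangle+(1-q)\langle0,0\rangle\big)+a\langle0,2\rangle.$$

The right side gives

$$q\big(a\langle1,1\rangle+b\langle0,2\rangle\big)+(1-q)\big(a\langle1,1\rangle+b\langle0,0\rangle\big).$$

Both equal $a\langle1,1\rangle+(b-a)\langle0,0\rangle+a\langle0,2\rangle$. ∎

### B. Proof of Lemma 2

Condition on the seed of $\pi$, the transmission times, and the times of all rings, but not on which clocks ring. We show by induction over events that, given also the virtual history, the real state has law $L(x,\cdot)$. This holds initially.

Arrivals between rings are determined by the conditioning variables and the virtual history. They reveal nothing further about the real state, and $E_0L=LE_0$ preserves the claim.

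At a ring, the new real state has conditional law $(LM_\sigma)(x,\cdot)=(M_\tau L)(x,\cdot)$. The new pair $(x',y')$ therefore has conditional law

$$M_\tau(x,x')\,L(x',y').$$

This preserves the claim and shows that the virtual state moves according to $M_\tau$. Thus the virtual system has the law of $\tau$ under $\pi$. Since $L(x,y)>0$ at all times, the same packets are at level $n$ in both systems, and the two traces coincide. ∎

### C. Proof of Lemma 3

Let $\Pi_r$ be the diagonal projection onto states with $r$ packets at level $n$. It commutes with $L$. Together with (3) and $L\mathbf1=\mathbf1$, this gives

$$M_\tau\Pi_{r_1}\cdots M_\tau\Pi_{r_l}\mathbf1=L\,M_\sigma\Pi_{r_1}\cdots M_\sigma\Pi_{r_l}\mathbf1 .$$

These products give the laws of the numbers delivered after successive rings. The ring times have the same law in both lines, so the first claim follows.

For independence we use induction on $N$, the case $N=0$ being trivial. Suppose $\sum_yc_yF_\sigma(y)=0$ with some $c_y\ne0$, and let $p$ be the largest $y_1$ among such $y$. Restrict the relation to the event that the first packet finishes by time $\varepsilon$. Divide by $\varepsilon^{n-p}$ and let $\varepsilon\to0$. States with $y_1<p$ contribute nothing.

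If $y_1=p$, the leading contribution comes from clocks $p+1,\dots,n$ ringing once each, in this order, with no other ring. Its probability is asymptotic to $\varepsilon^{n-p}\prod_{i>p}\sigma_i/(n-p)!$. These rings deliver the first $g(y)$ packets and move no others. Here $g(y)=1$ in case wop, and $g(y)$ is the number of packets at level $p$ in case wp. The weak limit gives

$$\sum_{y:\,y_1=p}c_y\;\delta_0^{\otimes g(y)}\otimes F_\sigma(y_{g(y)+1},\dots,y_N)=0 .$$

Terms with different $g$ live on disjoint sets. By induction all these $c_y$ vanish, a contradiction. ∎

### D. Proof of Proposition 1

Lemma 2 gives (a)⇒(b), and (b)⇒(c) is immediate. Suppose (a) fails, so that $L_{\tau\sigma}(x,y^0)<0$ for open states with $N$ packets. By the independence in Lemma 3, there is a smooth $\varphi$ with compact support in $(0,\infty)^N$ such that

$$\int\varphi\,dF_\sigma(y)=\mathbf1\{y=y^0\}\ \text{ for all open }y\text{ with }N\text{ packets}.$$

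Then $\int\varphi\,dF_\tau(x)<0$. Extend $\varphi$ by zero.

Let $\pi_0$ be the rule $S_1=0$ and $S_{k+1}=R_k+1$ for $k<N$. Let $B$ be the set of traces that obey it. Choose $t$ with $\Pr_{\pi_0}(R_N<t)>0$. Choose $H$ with $\operatorname{supp}\varphi\subset(0,H-t)^N$, and let $\ell$ be a Lipschitz constant of $\varphi$. Define $\Gamma=\ell NH$ outside $B$, and on $B$ define

$$\Gamma=\ell\sum_{k\le N}\min(D_k,H)+\mathbf1\{S_{N+1}=t\}\,\varphi(D_1-t,\dots,D_N-t).$$

This is bounded and nondecreasing in each $D_k$. Put $\gamma=\mathbb E_{\pi_0}\big[\ell\sum_{k\le N}\min(D_k,H)\big]$. By Corollary 2, $\gamma$ is the same for both lines.

Take any policy on $\sigma$, and couple it with $\pi_0$ through the same clocks and transmission times. On $B$, the first $N$ delivery times agree. So the part of $\Gamma$ not involving $\varphi$ has mean at least $\gamma$.

The event $B\cap\{S_{N+1}=t\}$ is known at time $t$, and on it the first $N$ packets have arrived. The conditional mean of the $\varphi$ term is zero if one of them has been delivered. Otherwise it is $\int\varphi\,dF_\sigma(y)\ge0$, where $y$ is their state. Hence $\mathbb E\Gamma\ge\gamma$.

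On $\tau$, follow $\pi_0$, and generate one more packet at time $t$ exactly when $R_N<t$ and the state is $x$. This event has positive probability. It occurs if $R_N<t$ and, for each $k$, only clocks $1,\dots,x_k$ ring, once each and in order, between $R_k$ and the next arrival (or $t$, for $k=N$). This policy has $\mathbb E\Gamma<\gamma$, so (c) fails. ∎

### E. Proof of Theorem 2: Sufficiency

Put $G^\sigma_p(z)=\prod_{i\le p}(1+z/\sigma_i)$. For an open state, define the exterior product of polynomials

$$W_\sigma(x)=z^{N-1}G^\sigma_{x_1}\wedge z^{N-2}G^\sigma_{x_2}\wedge\dots\wedge G^\sigma_{x_N}.$$

The degrees $N-k+x_k$ of the factors are strictly decreasing and determine $x$. So the $W_\sigma(x)$ are linearly independent. When we name the $k$-th factor below, we omit its prefactor $z^{N-k}$.

**Step 1: Two rules.** For any polynomial $Q$ and any $c>0$,

$$zQ\wedge(1+z/c)Q=zQ\wedge Q. \tag{8}$$

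Thus a factor $Q$ turns an immediately following run of factors $(1+z/c)Q$ into copies of $Q$. Also,

$$(1+z/c)Q=\tfrac ac(1+z/a)Q+\big(1-\tfrac ac\big)Q. \tag{9}$$

Consider a run of $r$ factors $(1+z/c)Q$. Expand them from the left by (9), and use (8) as soon as $Q$ appears. The run becomes $j$ copies of $(1+z/a)Q$ followed by $r-j$ copies of $Q$, with the weights (4) for $q=a/c$. We call this the *block rule*.

For an adjacent exchange at $p,p+1$, only $G_p$ changes. The block rule with $c=b$ and $Q=G_{p-1}$ gives exactly the swap matrix, for all $a,b>0$. By composition,

$$W_\tau(x)=\sum_yL_{\tau\sigma}(x,y)\,W_\sigma(y)\quad\text{for all orders }\tau,\sigma. \tag{10}$$

**Step 2: A longer exchange.** Let $\sigma$ arise from $\tau$ by exchanging $\tau_i=b$ and $\tau_j=a$, where $i<j$. Suppose $a\le\tau_p$ for $i\le p<j$. We show that $L_{\tau\sigma}\ge0$.

For $p<i$ and for $p\ge j$ we have $G_p^\tau=G_p^\sigma$. For $i\le p<j$ there are polynomials $Q_p$ with

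$$G_p^\tau=(1+z/b)Q_p,\qquad G_p^\sigma=(1+z/a)Q_p.$$

They satisfy $Q_i=G^\sigma_{i-1}$, and $Q_p=(1+z/\tau_p)Q_{p-1}$ for $p>i$.

Expand $W_\tau(x)$ in rounds $p=j-1,\dots,i$. Before round $p$, every term consists of three consecutive, possibly empty, parts:

1. factors $G^\sigma$ with nonincreasing indices, all at least $p$;
2. a run of factors $Q_p$;
3. the original factors $G^\tau_{x_k}$ with $x_k\le p$.

This holds initially, with the second part empty.

In round $p$, first treat the factors $G^\tau_p$. If the second part is nonempty, (8) turns them into $Q_p$. If it is empty, the block rule with $c=b$ turns them into copies of $G_p^\sigma$ followed by copies of $Q_p$.

If $p>i$, next apply the block rule with $c=\tau_p$ to the run of $Q_p$. This gives copies of $G^\sigma_{p-1}$ followed by copies of $Q_{p-1}$, which restores the three-part form. If $p=i$, then $Q_i=G^\sigma_{i-1}$, and every term is already some $W_\sigma(y)$.

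All weights used are nonnegative. By (10) and linear independence, $L_{\tau\sigma}\ge0$.

**Step 3: Reaching $\sigma$.** The vector $s_\tau$ determines $\tau$, as one sees by inserting the stages in increasing order of rate. Suppose (5) holds and $\sigma\ne\tau$. Choose $b$ with $s_\tau(b)<s_\sigma(b)$, and let $a$ be the first slower stage after $b$ in $\tau$.

All stages between them are faster than $b$, so Step 2 applies to their exchange. The exchange increases $s_\tau(b)$ by one and leaves the other counts unchanged. Repeating it leads to $\sigma$, so $L_{\tau\sigma}\ge0$. ∎

### F. Proof of Theorem 2: Necessity

Suppose (5) fails. By Proposition 1, it suffices to find a negative entry of $L_{\tau\sigma}$.

For prefixes $\mathcal A=\{\tau_1,\dots,\tau_p\}$ and $\mathcal B=\{\sigma_1,\dots,\sigma_m\}$, put $U=\mathcal A\setminus\mathcal B$ and $V=\mathcal B\setminus\mathcal A$. Call the pair *bad* if $V\ne\emptyset$ and at least $|V|$ elements of $U$ lie below $v^*=\max V$. Equivalently, $\mathcal A$ has more elements below $v^*$ than $\mathcal B$ has.

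**Step 1: A bad pair exists.** Let $v$ be the fastest stage that violates (5). Call the stages with rate at most $v$ *small*. We claim that each $u>v$ is preceded by no more small stages in $\tau$ than in $\sigma$.

Start from the two orders restricted to the small stages, and insert the other stages in increasing order of rate. Let $c_\tau(l)$ and $c_\sigma(l)$ count the small stages among the first $l$ entries. Initially they are equal.

Inserting $u$ after $s$ entries leaves $c(l)$ unchanged for $l\le s$, and replaces it by $c(l-1)$ for $l>s$. Since $s_\tau(u)\le s_\sigma(u)$, the inequality $c_\tau\le c_\sigma$ is preserved. At the insertion of $u$ we have $c_\tau(s_\tau(u))\le c_\sigma(s_\sigma(u))$, which is the claim.

Put $i=s_\sigma(v)+1\le s_\tau(v)$. Let $\mathcal B$ end at $v$, and let $\mathcal A$ end at the $i$-th small stage of $\tau$. Then $v\notin\mathcal A$. By the claim, every $u\in\mathcal B$ with $u>v$ lies in $\mathcal A$. Hence $v^*=v$. The prefixes have $i$ and $i-1$ elements below $v$, so the pair is bad.

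**Step 2: A minimal bad pair.** Choose a bad pair with $p+m$ minimal. Let $\xi\ge|V|$ be the number of elements of $U$ below $v^*$.

Delete the last element of $\mathcal A$. If it lies in $U$, then $V$ is unchanged and $\xi$ drops by at most one. Otherwise $U$ is unchanged, $V$ gains one element, and its maximum does not decrease. In either case, minimality forces $\xi=|V|$.

If $|V|\ge2$, delete instead the last element of $\mathcal B$. The pair stays bad unless that element is $v^*$. So it is $v^*$, and by minimality at most $|V|-2$ elements of $U$ lie below $\max(V\setminus\{v^*\})$.

Put $h=|U|-|V|+1=p-m+1\ge1$, and let $J^*$ consist of the $h$ largest elements of $U$. Exactly one element of $J^*$ lies below $v^*$, and none lies below another element of $V$. Therefore

$$\prod_{u\in J^*}\prod_{v\in V}(1-v/u)<0. \tag{11}$$

Note that $p<n$, because $V\ne\emptyset$.

**Step 3: A negative entry.** Define a linear functional on exterior products by

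$$\Phi(f_1\wedge\dots\wedge f_N)=\det\Big[\,[z^{N-1-l}]\,\frac{f_k}{G^\sigma_m}\Big]_{k,l=1}^N,$$

where $[z^r]$ denotes a coefficient in the Laurent expansion at infinity.

Apply $\Phi$ to $W_\sigma(y)$. If $y_1\ge m$, the first row vanishes. If $y_N\le m-2$, the last row vanishes. The only other state is $y^0=(m-1,\dots,m-1)$, for which the matrix is triangular with diagonal entries $\sigma_m$. By (10), $L_{\tau\sigma}(x,y^0)$ has the sign of $\Phi(W_\tau(x))$.

Take $x=(p,\dots,p)$, and define

$$\sum_re_rw^r=\frac{\prod_U(1+uw)}{\prod_V(1+vw)},\qquad \sum_r\eta_rw^r=\frac{\prod_V(1-vw)}{\prod_U(1-uw)},$$

with coefficients of negative index equal to zero. The ratio $G_p^\tau/G_m^\sigma$ is a positive multiple of $z^{h-1}\sum_re_rz^{-r}$. Hence $\Phi(W_\tau(x))$ is a positive multiple of

$$\det[e_{h-k+l}]_{k,l=1}^N=\det[\eta_{N-k+l}]_{k,l=1}^h. \tag{12}$$

The equality is that of the two Jacobi–Trudi formulas for a rectangle [23, Ch. I, (3.4)–(3.5)]. It holds whenever $e_0=1$ and $\sum_re_r(-w)^r\cdot\sum_r\eta_rw^r=1$.

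Since $|U|\ge|V|$, partial fractions give, for $r\ge1$,

$$\eta_r=\sum_{u\in U}u^r\,\frac{\prod_V(1-v/u)}{\prod_{u'\in U\setminus\{u\}}(1-u'/u)} .$$

For $N\ge h$, the Cauchy–Binet and Vandermonde formulas turn (12) into

$$\sum_{J\subset U,\;|J|=h}\;\prod_{u\in J}\left(u^N\,\frac{\prod_V(1-v/u)}{\prod_{u'\in U\setminus J}(1-u'/u)}\right).$$

As $N\to\infty$, the term $J=J^*$ dominates. Its denominators are positive, so it is negative by (11). Thus $L_{\tau\sigma}(x,y^0)<0$ for large $N$. ∎

### G. Proof of Theorem 3

Put $a=\tau_n$, and fix a policy $\pi$ on $\tau$. Let $Y_k$ be the total service time of packet $k$, with mean $\bar Y$. Write $S_0=0$, $Z_k=S_{k+1}-S_k$ and $A_k=D_k-S_k$. Let $O_k=\{S_{k+1}<D_k\}$ be the event of an overlap, and put $\phi_K=\sum_{k=1}^K\Pr(O_k)$.

**Step 1: Each overlap yields a gain on $\sigma$.** The link $L_{\tau\sigma}$ is a product of nonnegative swap matrices acting on levels $n-1,\dots,1$ in turn. The one at level $p$ lowers the youngest packet there with probability at least $1-a/\tau_p$. So the youngest packet, if undelivered, ends at level $0$ with probability at least

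$$\delta=\prod_{p<n}(1-a/\tau_p)>0.$$

Emulate $\pi$ on $\sigma$, and postpone generation as in Remark 1. Denote the new generation times by $S'_k$ and the new age by $\Delta'$. By Lemma 2, given $O_k$, packet $k$ is at real level $0$ at time $S_{k+1}$ with probability at least $\delta$. Therefore

$$\mathbb E[S'_{k+1}-S_{k+1}]\ge(\delta/a)\Pr(O_k).$$

The sum of the first $K$ peaks drops by $\sum_{k\le K}(S_k'-S_k)$. Also,

$$\int_0^{D_K}(\Delta-\Delta')\,dt=\sum_{k<K}(S'_k-S_k)(D_{k+1}-D_k).$$

The last factor is at least the final-stage service time of packet $k+1$, which is independent of $S'_k-S_k$. Hence both numerators in (2) drop by at least $g\phi_K-O(1)$, where $g=(\delta/a)\min(1,1/\sigma_n)$. The denominators are unchanged.

**Step 2: Few overlaps cannot do much better than none.** Given $\varepsilon>0$, choose $c>0$ with $\mathbb E(Y+Y^2-c)^+\le\varepsilon$. Then

$$\mathbb E[(Y_k+Y_k^2)\mathbf1_{O_k}]\le\varepsilon+c\Pr(O_k).$$

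We have $A_{k+1}\ge Y_{k+1}$, and $Z_k\ge Y_k$ outside $O_k$. Therefore

$$\mathbb E\sum_{k=1}^K(D_{k+1}-S_k)\ge2\bar YK-\varepsilon K-c\phi_K. \tag{13}$$

For the average age, put $f(z)=z^2/2-\beta z$, with $\beta>0$ chosen so that $\mathbb Ef(\max(Y,\beta))=0$. Such a $\beta$ exists by continuity; it is the waiting threshold of [4]. Put $\lambda=\beta+\bar Y$. Splitting the area under the age curve gives

$$\int_0^{D_K}\!\Delta\,dt-\lambda D_K=\sum_{k=0}^{K-1}\big[f(Z_k)+Z_k(A_{k+1}-\bar Y)\big]+\tfrac12A_K^2-\lambda A_K. \tag{14}$$

Since $Y_{k+1}$ is independent of $Z_k$, the term $Z_k(A_{k+1}-\bar Y)$ has nonnegative mean. For $k\ge1$ we have $f(Z_k)\ge f(\max(Y_k,\beta))-Y_k^2\mathbf1_{O_k}$. The remaining terms are bounded below. Hence

$$\mathbb E\int_0^{D_K}\!\Delta\,dt\ge\lambda\,\mathbb ED_K-\varepsilon K-c\phi_K-O(1). \tag{15}$$

**Step 3: $\mathcal P^*(\sigma)<2\bar Y$ and $\bar\Delta^*(\sigma)<\lambda$.** We use cycles that begin by sending one packet into the empty line $\sigma$. Let $z$ be its age on entering stage $n$, and let $C$ be its service time there, with mean $m=1/\sigma_n$.

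A second packet generated at that moment waits only at stage $n$. Its wait is $W=(C-Y')^+$, where $Y'$ is its time in the first $n-1$ stages. Since $\sigma_1=a<\sigma_n$,

$$\mathbb EW=m\Pr(C>Y')\le\frac{ma}{a+\sigma_n}<\frac m2 .$$

For PAoI, always send the second packet, and begin the next cycle at its delivery. The mean of $\sum(Z_k+A_k)$ over the two packets is $4\bar Y-m+2\mathbb EW<4\bar Y$.

For AoI, send the second packet only if $z\ge z_0$, where $z_0\ge\beta$. Begin the next cycle once the line is empty and the latest packet has age at least $\beta$. If no second packet were ever sent, the summands of (14) would have mean zero over a cycle. Given $z$, sending it changes their mean by

$$f(z)+z\,\mathbb EW+\mathbb Ef(\max(Y+W,\beta))-\mathbb Ef(z+C)=z(\mathbb EW-m)+\text{const},$$

where $Y$ is the service time of the second packet. This is negative for all $z\ge z_0$ if $z_0$ is large, and $\Pr(z\ge z_0)>0$. The renewal-reward theorem gives both claims.

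**Step 4: Conclusion.** Fix either metric. Let $V^*$ denote its optimal value, and let $V_0$ be $2\bar Y$ or $\lambda$, respectively. Let $\rho_K$ and $\rho'_K$ be the ratios in (2) for $\pi$ and for the policy of Step 1. Let $u_K$ be $\phi_K$ divided by their common denominator.

Since $\mathbb ED_K\ge K/a$, Step 1 and (13) or (15) give, with $\varepsilon'=\varepsilon\max(1,a)$,

$$\rho_K\ge\rho_K'+gu_K-o(1),\qquad \rho_K\ge V_0-\varepsilon'-cu_K-o(1).$$

Multiply the first inequality by $c$ and the second by $g$, and add. Taking the upper limit and then the infimum over $\pi$ yields

$$(c+g)V^*(\tau)\ge cV^*(\sigma)+g(V_0-\varepsilon').$$

By Step 3 we can choose $\varepsilon$ so that $V_0-\varepsilon'>V^*(\sigma)$. Then $V^*(\tau)>V^*(\sigma)$. ∎

### H. Proof of Proposition 2

On $\tau$, let packet $k$ reach the last stage at time $B_k$ and have service time $C_k$ there. Then $D_k=\max(B_k,D_{k-1})+C_k$. Splitting each peak into an interdelivery time and a system time gives

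$$\sum_{k=1}^K(D_{k+1}-S_k)\ge\sum_{k=2}^K\big(2C_k+B_k-S_k+|B_k-D_{k-1}|\big).$$

Condition on the history at $S_k$. The conditional mean of $B_k-S_k$ is at least $d$. If $D_{k-1}\le S_k$, the same is true of $|B_k-D_{k-1}|$.

Otherwise, write $D_{k-1}=H+X$, where $X$ is the remaining last-stage service time of packet $k-1$. It is exponential with mean one and independent of $(H,B_k)$. Since $\min_t\mathbb E|X-t|=\ln2\ge d$, the absolute value again has mean at least $d$.

Thus $\mathcal P^*(\tau)\ge2+2d$. Generating a packet at each delivery attains this value.

On $\sigma$, generate a packet whenever stage 1 becomes idle. The output of stage 1 is Poisson with rate one. Each peak consists of two first-stage service times and one sojourn in the remaining $M/M/1$ queues. Starting from empty, that sojourn has mean at most its stationary value $\sum_im_i/(1-m_i)$. ∎

### I. Proof of Theorem 4

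Suppose (6) holds and $\sigma\ne\tau$. Some adjacent pair of $\tau$ has the opposite order in $\sigma$. By (6), its faster stage comes first in $\tau$. Exchanging the pair has a nonnegative swap matrix and preserves (6). Repeating this reaches $\sigma$, so $L_{\tau\sigma}\ge0$.

Conversely, by Proposition 1, assume $L_{\tau\sigma}\ge0$.

**Step 1: Total nonnegativity.** For an open state, put

$$\widetilde W_\sigma(x)=G^\sigma_{x_1}\wedge\dots\wedge G^\sigma_{x_N}.$$

This vanishes if two levels coincide. For one adjacent exchange,

$$G_p^\tau=qG_p^\sigma+(1-q)G^\sigma_{p-1},$$

and the other polynomials are unchanged. Hence $\widetilde W_\tau(x)=\sum_yL(x,y)\widetilde W_\sigma(y)$. Indeed, with at most one packet at level $p$ this follows from the displayed identity, and with two or more both sides vanish. By composition, the same formula holds for $L_{\tau\sigma}$.

Let $L_1$ be the one-packet block of $L_{\tau\sigma}$, so that $G^\tau_p=\sum_rL_1(p,r)G^\sigma_r$. Multilinearity gives

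$$L_{\tau\sigma}(x,y)=\det[L_1(x_k,y_l)]_{k,l}$$

for strictly decreasing $x$ and $y$. Thus $L_1$ is totally nonnegative, meaning that all its minors are nonnegative.

Rescale to the monic polynomials $H^\sigma_p=\prod_{i\le p}(z+\sigma_i)$. The matrix $\Theta$ defined by

$$H_p^\tau=\sum_r\Theta(p,r)H_r^\sigma,\qquad 0\le p,r<n,$$

is then also totally nonnegative.

**Step 2: Removing one stage.** We show by induction on $n$ that total nonnegativity of $\Theta$ implies (6). The case $n=1$ is trivial. We use Whitney's reduction theorem [24]:

> Let a totally nonnegative matrix have, in its first column, positive entries in rows $p-1$ and $p$ and zeros below row $p$. Subtract from row $p$ the multiple of row $p-1$ that makes its first entry zero. The resulting matrix is totally nonnegative.

Let $\sigma_1=\tau_j$. Evaluating at $z=-\sigma_1$ gives

$$\Theta(p,0)=\prod_{i\le p}(\tau_i-\sigma_1).$$

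This is nonzero exactly for $p<j$. Its nonnegativity forces $\tau_i>\sigma_1$ for all $i<j$. So (6) holds for every pair that contains $\sigma_1$.

Apply Whitney's theorem for $p=j-1,\dots,1$ in turn. Row $p$ becomes the expansion of

$$H_p^\tau-(\tau_p-\sigma_1)H^\tau_{p-1}=(z+\sigma_1)H^\tau_{p-1}.$$

Let $\tau'$ and $\sigma'$ be the orders with the stage $\sigma_1$ removed. Every row $p\ge1$ now represents $(z+\sigma_1)H^{\tau'}_{p-1}$. Every column $r\ge1$ corresponds to $(z+\sigma_1)H^{\sigma'}_{r-1}$.

Deleting row $0$ and column $0$ therefore leaves the matrix $\Theta$ of $(\tau',\sigma')$, and it is totally nonnegative. By induction, (6) holds for the remaining pairs. ∎
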